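\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\DeclareMathOperator{\dist}{dist_{\mathcal{G}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf
Short proofs for separable approximations of optimal value functions under decaying sensitivity
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
The theorem of Sperl, Saluzzi, Gr\"une, and Kalise on separable approximation under a decaying sensitivity assumption is proved by one telescoping sum, and its constant is shown to be optimal over directed graphs. Their second result, the spatial decay of the Riccati solution, also receives a short direct proof. This proof covers discrete-time linear quadratic problems with nearest-neighbor coupling on any undirected graph, given uniformly bounded data, a uniformly positive control cost, and uniform stabilizability and detectability.
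\end{abstract}

\section{INTRODUCTION}
The optimal value function of a large network depends on too many variables to be stored on a grid. It becomes more tractable if it is close to a sum of functions of few variables each. Sperl, Saluzzi, Gr\"une, and Kalise \cite{sperl2023} construct such a sum from graph neighborhoods. Their main theorem \cite[Theorem 4]{sperl2023} bounds its error under a decaying sensitivity assumption. In support of that assumption, \cite[Proposition 10]{sperl2023} asserts that on a path the solution of the discrete-time Riccati equation decays exponentially away from the diagonal.

This paper shortens the proofs of both results. The main theorem follows from one identity, with no induction over the number of subsystems and no passage to a smaller state space. This is a removal of steps rather than a new idea, since the identity is the original induction unrolled. A form of it appears in the authors' later paper \cite[Lemma 3.2]{sperl2026}, where it is combined with two further telescoping sums to prove a different estimate under a Lipschitz hypothesis.

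The larger saving concerns the Riccati solution. The argument in \cite{sperl2023} imports two theorems from \cite{shin2023}, on the decay of the optimal feedback and on the uniform stability of the closed loop, and then estimates multiple sums of matrix entries. We need none of these steps. Under the uniformity hypotheses of \cite{shin2023}, we telescope the product of a weighted state and a weighted costate. The only quoted result is the classical solvability of the Riccati equation, and the undirected graph is arbitrary.

The tools for this second proof are known. Conjugation by an exponential weight goes back to Combes and Thomas \cite{combes1973}. In \cite{gruene2020}, an optimality system is estimated by means of stabilizability and detectability and is then weighted in time. Weights in space are used for the control of PDEs in \cite{goettlich2025} and \cite{goettlich2026}, and our proof is a graph version of that method. For networks, \cite{shin2023} obtains the decay of the feedback from the inverse of a finite-horizon KKT matrix. Decay of optimal trajectories is shown in \cite{zhou2026} for linear dynamics and in \cite{gruene2026} for decoupled nonlinear dynamics. The Riccati result of \cite{sperl2023} is restated in \cite[Proposition 4.1]{sperl2026}, together with a remark on graphs of bounded degree.

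\paragraph*{Notation}
We write $[s]=\{1,\dots,s\}$, and $X[i,j]$ for a block of a matrix $X$. The symbol $|\cdot|$ stands for the Euclidean norm and the matrix norm it induces. For a sequence $z$ of vectors, $\|z\|^2=\sum_{k\ge0}|z(k)|^2$ and $z^+(k)=z(k+1)$. A function $\gamma\colon\R_{\ge0}\to\R_{\ge0}$ belongs to $\mathcal L$ if it is continuous and decreases strictly to zero.

Section \ref{sec.prelim} fixes the setting, and Section \ref{sec.sep} proves the main theorem. Section \ref{sec.lqr} treats linear quadratic problems. Section \ref{sec.ex} contains two examples.

\section{Preliminaries}\label{sec.prelim}
\subsection{Optimal Control Problem}
Let $\mathcal G$ be a directed graph on $[s]$. We write $\dist(i,j)$ for the length of a shortest path from $i$ to $j$, which is $0$ if $i=j$ and $\infty$ if there is no path. Node $j$ carries a state $x_j\in\R^{n_j}$ and a control $u_j\in\R^{m_j}$. These are the blocks of $x\in\R^n$ and $u\in\R^m$. The dynamics $f_j$ and the cost $\ell_j$ of node $j$ involve only $j$ and the nodes with an edge to $j$. With $\ell=\sum_j\ell_j$ and $\delta\ge0$, the optimal control problem (OCP) is to minimize
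\begin{subequations}\label{eq.ocp}
\begin{equation}\label{eq.cont}
\int_0^\infty e^{-\delta t}\ell(x(t),u(t))\,dt,\qquad \dot x=f(x,u),
\end{equation}
or
\begin{equation}
\sum_{k=0}^\infty \frac{\ell(x(k),u(k))}{(1+\delta)^{k+1}},\qquad x^+=f(x,u).
\end{equation}
\end{subequations}
The infimum, as a function of the initial state, is the optimal value function $V$. As in \cite{sperl2023}, it is assumed to be finite on a cube $\Omega=[-a,a]^n$, $a>0$.

\subsection{Problem Formulation}
The task is to approximate $V$ on $\Omega$ by a sum of $s$ functions, of which the $j$-th depends only on the states in
\[
\mathcal B_l(j)=\{i\in[s]\mid \dist(i,j)\le l\}.
\]
If each of these sets carries at most $d$ scalar state variables, then the sum is $d$-separable in the sense of \cite[Definition 1]{sperl2023}. We want to bound the error in terms of the radius $l$.

\section{Separable Approximation of the Optimal Value Function}\label{sec.sep}
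We keep the construction of \cite{sperl2023}. Let $\Pi^j$ replace the first $j$ blocks of a vector by zero, so that $\Pi^0x=x$ and $\Pi^sx=0$. Let $H_l^jx=(x_i)_{i\in\mathcal B_l(j)}$. The local functions are given by
\begin{equation}\label{eq.psi}
\Psi_l^j(H_l^jx)=V(\Pi^{j-1}y)-V(\Pi^jy),
\end{equation}
where $y$ agrees with $x$ on $\mathcal B_l(j)$ and is zero elsewhere. For $x\in\Omega$ all these points lie in $\Omega$. The decay assumption concerns the local errors
\begin{equation}\label{eq.e}
e_l^j(x)=V(\Pi^{j-1}x)-V(\Pi^jx)-\Psi_l^j(H_l^jx).
\end{equation}

\begin{assumption}\label{ass.decay}
For some $\gamma\in\mathcal L$ we have $|e_l^j(x)|\le\gamma(l+1)$ for all $j,l\in[s]$ and $x\in\Omega$.
\end{assumption}

This is \cite[Assumption 1]{sperl2023}, except that we require it on $\Omega$ instead of $\R^n$. Hence the following statement contains \cite[Theorem 4]{sperl2023}.

\begin{theorem}\label{thm.main}
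If an OCP of the form \eqref{eq.ocp} satisfies Assumption \ref{ass.decay}, then for all $l\in[s]$ and $x\in\Omega$,
\begin{equation}\label{eq.main}
\Big|V(x)-V(0)-\sum_{j=1}^s\Psi_l^j(H_l^jx)\Big|\le(s-1)\gamma(l+1).
\end{equation}
\end{theorem}
\begin{proof}
The sum of \eqref{eq.e} over $j$ telescopes to
\begin{equation}\label{eq.identity}
\sum_{j=1}^s e_l^j(x)=V(x)-V(0)-\sum_{j=1}^s\Psi_l^j(H_l^jx).
\end{equation}
The term $e_l^s(x)$ is zero, because $\Pi^{s-1}$ keeps only the block $s\in\mathcal B_l(s)$ and $\Pi^s$ keeps none. Each of the other $s-1$ terms is at most $\gamma(l+1)$ in absolute value.
\end{proof}

\begin{remark}
For the same reason, $e_l^j=0$ whenever $\{j,\dots,s\}\subset\mathcal B_l(j)$. If $\dist(i,j)=|i-j|$, the factor $s-1$ therefore drops to $\max\{s-l-1,0\}$. For general directed graphs it cannot be lowered, see Section \ref{sec.sharp}.
\end{remark}

\section{Discrete-Time LQR}\label{sec.lqr}
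We now verify Assumption \ref{ass.decay} for the problem
\begin{equation}\label{eq.lqr}
\begin{split}
\min\;&\sum_{k=0}^\infty x(k)^\top Qx(k)+u(k)^\top Ru(k),\\
\text{s.t.}\;&x^+=Ax+Bu,\quad x(0)=x_0.
\end{split}
\end{equation}
Throughout this section, $\mathcal G$ is undirected and $A,B,Q,R$ are \emph{local}, meaning that their blocks $[i,j]$ vanish if $\dist(i,j)>1$.

\begin{assumption}\label{ass.unif}
There are constants $L\ge1$, $\eta>0$, $\alpha\in(0,1)$ and matrices $F,G$ such that $Q\succeq0$, $R\succeq\eta I$, the norms of $A,B,Q,R,F,G$ are at most $L$, and the matrices $A_F=A-BF$ and $A_G=A-GQ^{1/2}$ satisfy
\[
|A_F^k|\le L\alpha^k,\qquad |A_G^k|\le L\alpha^k,\qquad k\ge0.
\]
\end{assumption}

The gains $F$ and $G$ need not be local. These are the conditions of \cite[Assumption 3.2]{shin2023}. They enter \cite[Proposition 10]{sperl2023} through the results quoted in its proof, and they are listed in the restatement \cite[Proposition 4.1]{sperl2026}. Some uniformity is necessary for bounds independent of $s$, since multiplying $Q$ and $R$ by $s$ multiplies $V$ by $s$.

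We use the following classical fact, see \cite{lancaster1995}. Let $Q\succeq0$ and $R\succ0$, let $(A,B)$ be stabilizable, and let $(A,Q^{1/2})$ be detectable. Then $V(x)=x^\top Px$ for a symmetric matrix $P\succeq0$. With $K=(R+B^\top PB)^{-1}B^\top PA$, the matrix $A_K=A-BK$ has spectral radius less than one, and
\begin{equation}\label{eq.dare}
P=Q+A^\top PA_K,\qquad RK=B^\top PA_K.
\end{equation}
The first equation is the Riccati equation, and the second rewrites the definition of $K$. No quantitative bound on $P$, $K$, or $A_K$ is needed.

The graph enters through the next lemma, which says that a slowly varying weight almost commutes with local matrices.

\begin{lemma}\label{lem.weight}
Let $d_1,\dots,d_s$ be integers that differ by at most one along each edge, and let $\theta>0$. Let $W$ multiply the $i$-th block of a state or control vector by $(1+\theta)^{d_i}$. Then every local matrix $X$ satisfies
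\[
|WXW^{-1}-X|\le2\theta|X|.
\]
\end{lemma}
\begin{proof}
Let $T_t$ be the projection onto the blocks with $d_i=t$, and put $X_\nu=\sum_tT_{t+\nu}XT_t$. By orthogonality,
\[
|X_\nu v|^2=\sum\nolimits_t|T_{t+\nu}XT_tv|^2\le|X|^2|v|^2
\]
for every vector $v$. Locality gives $X=X_{-1}+X_0+X_1$, and so $WXW^{-1}-X=\theta X_1-\frac{\theta}{1+\theta}X_{-1}$.
\end{proof}

\begin{proposition}\label{prop.decay}
Let \eqref{eq.lqr} have local data on an undirected graph and satisfy Assumption \ref{ass.unif}. There are $C>0$ and $\rho\in(0,1)$, depending only on $L,\eta,\alpha$, such that
\begin{equation}\label{eq.tail}
\Big(\sum_{i:\,\dist(i,j)\ge r}|P[i,j]\xi|^2\Big)^{1/2}\le C\rho^r|\xi|
\end{equation}
for all $j\in[s]$, $\xi\in\R^{n_j}$, and integers $r\ge0$. In particular, $|P[i,j]|\le C\rho^{\dist(i,j)}$ for all $i,j\in[s]$.
\end{proposition}
\begin{proof}
The sign $\lesssim$ hides factors that depend only on $L,\eta,\alpha$. Take $W$ from Lemma \ref{lem.weight} with $d_i=\min\{\dist(i,j),r\}$ and with $\theta\in(0,1]$ to be chosen. Let $x_0$ equal $\xi\ne0$ in block $j$ and zero elsewhere. Define the weighted state, control, and costate by
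\begin{gather*}
x(k)=WA_K^kx_0,\qquad u(k)=-WKA_K^kx_0,\\
p(k)=WPA_K^kx_0.
\end{gather*}
Then $N=\|x\|+\|u\|+\|p\|$ is finite. Since $d_j=0$, we have $x(0)=x_0$ and $|\xi|\le N$. Our aim is to show $N\lesssim|\xi|$.

By \eqref{eq.dare}, the sequences without the factor $W$ solve
\begin{equation}\label{eq.opt}
\begin{split}
x^+&=Ax+Bu+w_1,\\
p&=Qx+A^\top p^++w_2,\\
0&=Ru+B^\top p^++w_3
\end{split}
\end{equation}
with $w_1,w_2,w_3=0$. Weighting replaces each coefficient $X$ by $WXW^{-1}$. By Lemma \ref{lem.weight}, the weighted sequences thus solve \eqref{eq.opt} with $\|w_1\|,\|w_2\|,\|w_3\|\le2L\theta N$.

First we bound the cost $E^2=\|Q^{1/2}x\|^2+\|R^{1/2}u\|^2$ in terms of $N$. At each time, \eqref{eq.opt} gives
\begin{align*}
p^\top x-(p^+)^\top x^+={}&x^\top Qx+u^\top Ru\\
&+w_2^\top x+w_3^\top u-w_1^\top p^+.
\end{align*}
Summed over time, the left side telescopes to $p(0)^\top x_0$. The Cauchy--Schwarz inequality yields
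\begin{equation}\label{eq.energy}
E^2\le|\xi|N+2L\theta N^2.
\end{equation}

Next we bound $N$ in terms of $E$. Clearly $\|u\|\lesssim E$ and $\|Qx\|\lesssim E$. From \eqref{eq.opt} we obtain
\begin{align*}
x^+&=A_Gx+g,& g&=GQ^{1/2}x+Bu+w_1,\\
p&=A_F^\top p^++h,& h&=Qx+w_2-F^\top(Ru+w_3),
\end{align*}
where $\|g\|+\|h\|\lesssim E+\theta N$. Iterating these equations, and using that $p$ is bounded, gives
\begin{align*}
x(k)&=A_G^kx_0+\sum\nolimits_{t=0}^{k-1}A_G^t\,g(k-1-t),\\
p(k)&=\sum\nolimits_{t=0}^\infty(A_F^\top)^t\,h(k+t).
\end{align*}
By the triangle inequality for $\|\cdot\|$, the sum $\|x\|+\|p\|$ is at most $\frac{L}{1-\alpha}(|\xi|+\|g\|+\|h\|)$. Therefore
\begin{equation}\label{eq.stab}
N\lesssim|\xi|+E+\theta N.
\end{equation}

Square \eqref{eq.stab}, insert \eqref{eq.energy}, and divide by $N$. As $|\xi|\le N$ and $\theta\le1$, the result is $N\le c(|\xi|+\theta N)$, where $c\ge1$ depends only on $L,\eta,\alpha$. For $\theta=1/(2c)$ it follows that
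\[
|WPx_0|=|p(0)|\le N\le2c|\xi|.
\]
Since $W$ multiplies every block with $\dist(i,j)\ge r$ by $(1+\theta)^r$, this gives \eqref{eq.tail} with $C=2c$ and $\rho=1/(1+\theta)$.
\end{proof}

The case $\dist(i,j)=|i-j|$ gives \cite[Proposition 10]{sperl2023}. Reading off $u(0)$ instead of $p(0)$ proves \eqref{eq.tail} for $K$ as well. Thus the feedback decay of \cite[Theorem 3.3]{shin2023}, with other constants, is a by-product of the proof.

\begin{corollary}\label{cor.lqr}
Under the hypotheses of Proposition \ref{prop.decay}, Assumption \ref{ass.decay} holds with
\[
\gamma(\tau)=2Ca^2\big(n\max\nolimits_jn_j\big)^{1/2}\rho^\tau.
\]
Moreover, for all $x\in\R^n$ and $l\in[s]$, the left side of \eqref{eq.main} is at most $2C\sqrt{s-1}\,\rho^{l+1}|x|^2$.
\end{corollary}
\begin{proof}
Inserting $V(x)=x^\top Px$ into \eqref{eq.psi} and \eqref{eq.e} gives
\[
e_l^j(x)=2\sum_{i>j,\ \dist(i,j)>l}x_i^\top P[i,j]x_j.
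\]
By \eqref{eq.tail} and the Cauchy--Schwarz inequality, $|e_l^j(x)|\le2C\rho^{l+1}|x||x_j|$. On $\Omega$ we have $|x||x_j|\le a^2\sqrt{nn_j}$, which proves the first claim. The second follows from \eqref{eq.identity}, $e_l^s=0$, and $\sum_{j<s}|x_j|\le\sqrt{s-1}\,|x|$.
\end{proof}

\begin{remark}
Here it matters that Assumption \ref{ass.decay} is imposed only on $\Omega$. For \eqref{eq.lqr}, each $e_l^j$ is a quadratic form, so it is bounded on $\R^n$ only if it vanishes.
\end{remark}

\section{Examples}\label{sec.ex}
\subsection{Sharpness of the Error Bound}\label{sec.sharp}
Consider \eqref{eq.cont} on the directed path $1\to2\to\dots\to s$, $s\ge2$, with scalar states, $a=\delta=1$, and $f=0$. Put $\varphi(t)=\sin^2(\pi t/2)$, $\ell_1=0$, and $\ell_{j+1}=\varphi(x_j)\varphi(x_{j+1})$. Then
\[
V(x)=\sum\nolimits_{j=1}^{s-1}\varphi(x_j)\varphi(x_{j+1}).
\]
Since $\mathcal B_l(j)\subset[j]$, both arguments of $V$ in \eqref{eq.psi} have at most one nonzero entry. Hence every $\Psi_l^j$ vanishes, and $e_l^j(x)=\varphi(x_j)\varphi(x_{j+1})\in[0,1]$ for $j<s$. Assumption \ref{ass.decay} therefore holds, even on $\R^n$, with $\gamma(\tau)=q^{\tau-s-1}$ for any $q\in(0,1)$.

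At $x=(1,\dots,1)$ the two sides of \eqref{eq.main} are $s-1$ and $(s-1)q^{l-s}$. They agree for $l=s$, and for every other $l$ their ratio tends to one as $q\to1$. So the factor $s-1$ is optimal for every $l\in[s]$.

The example also separates Theorem \ref{thm.main} from \cite[Lemma 3.2]{sperl2026}. The proof of that lemma starts from the exactness of the approximation at radius $s-1$. This holds under the hypothesis used there, but it fails here.

\subsection{Powers of a Decaying Matrix}
The proof of \cite[Proposition 10]{sperl2023} passes from bounds of the form $|X^k|\le\Upsilon\rho_1^k$ and $|X[i,j]|\le C\rho_2^{|i-j|}$ to
\[
|X^k[i,j]|\le\Upsilon C\rho_2^{|i-j|}\rho_1^{k-1},
\]
see (13) there. The two bounds alone do not imply this. If $X$ is one half of the shift matrix, they hold with $\Upsilon=C=1$ and $\rho_1=\rho_2=1/2$. For $2\le k<s$, however, $X^k$ has an entry $2^{-k}>2^{1-2k}$ at distance $k$ from the diagonal. The proof of Proposition \ref{prop.decay} has no such step, so it confirms the conclusion drawn in \cite{sperl2023}.

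\section{Conclusion}
The approximation error in \cite{sperl2023} is exactly a sum of $s-1$ local errors, and this proves the main theorem with its optimal constant. For discrete-time linear quadratic problems with local data satisfying Assumption \ref{ass.unif}, a second telescoping sum, taken over time, shows that the local errors decay exponentially in the radius on every undirected graph. Conditions that ensure Assumption \ref{ass.decay} for nonlinear dynamics are not addressed here.

\end{document}
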